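# A Generically Sharp Power Law Between Prediction and Regulation Errors in Non-Minimum-Phase Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minimum-phase systems, identification-based regulators make the asymptotic regulation error proportional to the prediction error $\varepsilon$ of their internal model. We determine what replaces this law for stabilised multivariable nonlinear systems whose zero dynamics is an expanding system driving a contracting one. The prediction model is smooth and has a compact invariant set, which need not be hyperbolic. Let $\varrho$ be the supremum, over its ergodic measures, of the ratio between the largest Lyapunov exponent of the model and the smallest one of the expanding dynamics, and let $\alpha=1/\max\{1,\varrho\}$.

If the modelled signal can be reconstructed from the measurements and the estimator is input-to-state stable, a finite-dimensional regulator achieves the error $O(\varepsilon^\beta)$ for every $\beta<\alpha$, and $O(\varepsilon)$ when $\varrho<1$. Conversely, suppose that the invariant set is Lyapunov stable, and that the expanding dynamics is generic and can be influenced only through the error. Then no causal regulator guarantees a uniform bound with an exponent in $(\alpha,1]$.

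We also treat error feedback of stable square linear plants without imaginary zeros, perturbed by unknown time-varying nonlinearities with small Lipschitz constant $L$. For a single model whose exponent $\lambda$ exceeds the real part $\sigma$ of the slowest unstable zero, the optimal uniform error is $(\varepsilon^{\sigma/\lambda}+L^{\sigma/(\lambda-\sigma)})^{1+o(1)}$ under an explicit nondegeneracy condition.

## I. Introduction

This paper concerns plants described by
$$\dot x=F(t,x,u),\qquad y=h(t,x,u),\qquad e=h_e(t,x,u),\tag{1}$$
where $u$ is the control, $y$ the measurement and $e$ the regulation error. The dependence on $t$ accounts for references and disturbances. Approximate output regulation asks for a feedback that keeps the state bounded and makes $\limsup|e(t)|$ small. An input $u^\star$ that produces a bounded trajectory with $e=0$ is called a *friend*.

An exact generator of the friend is rarely available. Bin and Marconi [1] proposed to work instead with a *class* of steady-state signals $r$, and to fit to them a prediction model
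$$r^{(d)}=\psi(\eta^\star,\theta),\qquad \eta^\star:=(r,\dot r,\dots,r^{(d-1)}).\tag{2}$$
With $\theta^\star$ the parameter selected by an identifier, their regulator ensures
$$\limsup_{t\to\infty}|e|\le K\limsup_{t\to\infty}|r^{(d)}-\psi(\eta^\star,\theta^\star)|.\tag{3}$$
This inequality is what reduces regulation to identification. Three issues arise when one asks how far the reduction extends.

*Minimum phase.* The bound (3) and its counterparts in [2]–[4] are proved for stable zero dynamics, and [3] names the non-minimum-phase case as a research direction. Unstable zero dynamics are allowed by the local theory for neutrally stable exosystems [5] and by the adaptive linear theory [6], whose aim is exact regulation with an exact model. Among recent designs, [7] relies on linear generators with imaginary spectrum, and [8] bounds the effect of model residuals for linear time-varying plants. To our knowledge, the relation between the two errors was not known for nonlinear models and unstable zero dynamics.

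*Short- versus long-term prediction.* The right-hand side of (3) measures the prediction of one derivative. With unstable zero dynamics, the friend depends on the whole future of $r$, with exponentially decaying weights [9], [10]. A nonlinear model, however, may amplify a small prediction error exponentially. Ratios of such competing rates are known to govern the Hölder regularity of invariant graphs [11], [12], with sharp results over hyperbolic dynamics [13], [14]. We borrow this idea and adapt it to signals that follow the model only approximately.

*Optimality.* A bound such as (3) describes one regulator. Deciding whether it can be improved requires a lower bound valid for all regulators. The limitations in [15] concern transient energy under an exact exosystem, and those in [10] concern linear systems with preview. They do not address the steady-state cost of an imperfect model.

In this paper we show that (3) is replaced by a power law, and we compute its exponent. Theorem 1 gives a regulator attaining every smaller exponent, for stabilised plants with triangular zero dynamics and a reconstructible signal $r$. Theorem 2 shows that the exponent is optimal for generic nonlinear zero dynamics, for every smooth model with a Lyapunov stable invariant set. For perturbed linear plants, Theorem 3 replaces genericity by an explicit condition and also determines the effect of plant uncertainty.

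## II. Main Result

### A. The class of systems

We suppose that a preliminary stabiliser is already included in (1), so that $u$ is the residual input. A *scenario* is one of the possible plants together with its exogenous signals. For a family of trajectories and a variable $v$, we write
$$\|v\|:=\limsup_{t\to\infty}\ \sup_{\text{family}}|v(t)|.$$
The family may consist of a single trajectory.

**A1)** *There is a class $\mathcal H$ of $C^d$ signals $r:\mathbb R\to\mathbb R^m$, uniformly bounded with their first $d$ derivatives. Each scenario has an associated $r\in\mathcal H$ and a friend*
$$u^\star=\gamma(\eta^\star,r^{(d)},\xi^\star,\zeta^\star),$$
*where $(\xi^\star,\zeta^\star)$ is the solution, bounded on $\mathbb R$, of*
$$\dot\xi=f(\eta^\star,\xi),\qquad \dot\zeta=f_s(\eta^\star,\xi,\zeta),\qquad \xi\in\mathbb R^n.\tag{4}$$
*The maps $\gamma,f,f_s$ are known and Lipschitz, $f_s$ is $C^1$, and $f$ is $C^\infty$ with bounded derivatives of each positive order. For some $\sigma_0>0$, everywhere,*
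$$v^\top\partial_\xi f\,v\ge\sigma_0|v|^2,\qquad v^\top\partial_\zeta f_s\,v\le-\sigma_0|v|^2.$$

**A2)** *There are a measured signal $y_r$ and constants $a>0$, $L\in[0,1]$ with the following property. Along every family of trajectories with uniformly bounded initial states and inputs, $x$, $e$ and $y_r$ are uniformly bounded on $[0,\infty)$, and*
$$\|e\|\le a\|u-u^\star\|,\qquad \|y_r-r\|\le L\|u-u^\star\|.$$

System (4) is the zero dynamics, and the minimum-phase case is the one in which $\xi$ is absent. The first inequality in A2 expresses stabilisation. The second says that $r$ can be reconstructed up to a coupling of relative size $L$.

Every $f$ allowed by A1 occurs in a plant satisfying both assumptions. Consider
$$\dot\xi=f(\eta^\star,\xi)+e,\qquad \dot e=q(\eta^\star,\xi,e)-\ell(e+\kappa\xi)+u,\tag{5}$$
where $q$ is known and Lipschitz, $-\ell(e+\kappa\xi)$ is the stabiliser, and $y_r=r$ is measured. The friend is $u^\star=\ell\kappa\xi^\star-q(\eta^\star,\xi^\star,0)$. If $\kappa$ and then $\ell$ are taken large, the Lyapunov function $|\xi-\xi^\star|^2+|e+\kappa(\xi-\xi^\star)|^2$ gives A2 with $L=0$. Section III verifies A1 and A2 for uncertain plants in which only $e$ is measured.

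### B. The prediction model and its exponent

Let $\psi$ be $C^\infty$ and globally Lipschitz. With $w=(\eta,\theta)$, the models (2) form the autonomous system
$$\dot w=s(w):=(\Phi(\eta,\theta),0),\qquad \Phi(\eta,\theta):=(\eta_2,\dots,\eta_d,\psi(\eta,\theta)).$$
We denote its flow by $\varphi_t$ and fix a nonempty compact set $W$ with $\varphi_t(W)=W$ for all $t$. The subsets of $W$ obtained by fixing $\theta$ are called *slices*. A single model corresponds to $\theta$ being absent.

The *prediction error* of a curve $w^\star=(\eta^\star,\theta^\star)$ is
$$\varepsilon^\star(t):=|\dot w^\star(t)-s(w^\star(t))|+\operatorname{dist}(w^\star(t),W).\tag{6}$$
If $\theta^\star$ is constant and $w^\star$ stays in $W$, this is the quantity appearing in (3). In general, (6) also counts the drift of $\theta^\star$ and the distance from $W$, because the model will be used to predict the future.

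For bounded continuous $\eta(\cdot)$, the equation $\dot\xi=f(\eta,\xi)$ has a unique forward bounded solution $\xi^\eta$ (Lemma 1 below). For $w\in W$, let $\eta(t)$ be the $\eta$-component of $\varphi_t(w)$ and set $\pi(w):=\xi^\eta(0)$. Thus $\pi$ solves the regulator equation of the expanding dynamics. It can be computed by running the model forwards and then the $\xi$-equation backwards.

Let $\Psi_t(w)$ be the transition matrix, from time $0$ to time $t$, of
$$\dot v=\partial_\xi f\big(\eta(t),\pi(\varphi_t(w))\big)v.\tag{7}$$
For each ergodic invariant probability measure $\mu$ on $W$, define
$$\lambda(\mu):=\lim_{t\to\infty}\frac1t\int\log|D\varphi_t|\,d\mu,\qquad \sigma(\mu):=-\lim_{t\to\infty}\frac1t\int\log|\Psi_t^{-1}|\,d\mu.$$
These are the largest Lyapunov exponent of the model and the smallest one of (7). We have $\sigma(\mu)\ge\sigma_0$. Finally, let
$$\varrho:=\sup_\mu\frac{\lambda(\mu)}{\sigma(\mu)}<\infty,\qquad \alpha:=\frac1{\max\{1,\varrho\}}.\tag{8}$$
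We call $\beta\in(0,1]$ *admissible* if $\beta\varrho<1$. All $\beta\in(0,\alpha)$ are admissible, and so is $\beta=1$ when $\varrho<1$.

### C. The regulator structure

By Lemma 2 below, $\pi$ is $\beta$-Hölder for every admissible $\beta$, say with constant $K_\beta$. Hence it has the concave modulus of continuity $\varpi(t):=\min\{2\max|\pi|,\inf_\beta K_\beta t^\beta\}$. McShane's formula [16],
$$\hat\pi_i(w):=\min_{\bar w\in W}\big(\pi_i(\bar w)+\varpi(|w-\bar w|)\big),$$
extends $\pi$ to a bounded map on the whole space, again $\beta$-Hölder for every admissible $\beta$. The regulator is
$$\begin{aligned}
\dot\eta&=\Phi(\eta,\theta)+G(y_r-\eta_1), & \dot\varsigma&=\Xi(\varsigma,\eta,y_r),\quad \theta=\omega(\varsigma),\\
\dot{\hat\zeta}&=f_s(\eta,\hat\xi,\hat\zeta), & \hat\xi&=\hat\pi(\eta,\theta),\\
u&=\operatorname{sat}\gamma\big(\eta,\psi(\eta,\theta),\hat\xi,\hat\zeta\big).
\end{aligned}\tag{9}$$
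Here $\operatorname{sat}$ is the projection onto a closed ball containing the values of all friends, $\Xi$ is continuous, and $\omega$ is Lipschitz. The first line contains the internal model and the identifier, of which we ask the following.

**Requirement 1 (Estimator Requirement).** *To each $r\in\mathcal H$ there corresponds a signal $\varsigma^\star$, bounded uniformly in $r$, such that $\theta^\star:=\omega(\varsigma^\star)$ is $C^1$. The error $(\eta-\eta^\star,\varsigma-\varsigma^\star)$ is input-to-state stable with linear gain, uniformly in $r$ and in the initial time, with respect to the inputs $y_r-r$ and $r^{(d)}-\psi(\eta^\star,\theta^\star)$.*

For a single model, $\varsigma$ is absent and the requirement always holds with the usual high-gain matrix $G$ [17]. For a parametrised model set, it is the estimate [1, eq. (25)], with $y_r-r$ in the role of the signal called $\tilde e$ there.

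### D. The approximate regulation result

**Theorem 1.** *Assume A1, A2 and Requirement 1. Every family of maximal solutions of (1), (9) with bounded initial states is complete and uniformly bounded. For each admissible $\beta$ there is $K>0$, independent of $L$ and of the family, such that $\|\varepsilon^\star\|\le1$ implies*
$$\begin{aligned}
\|e\|&\le K\big(\|\varepsilon^\star\|^\beta+L^{\beta/(1-\beta)}\big) &&\text{if }\beta<1,\\
\|e\|&\le K\|\varepsilon^\star\| &&\text{if }\beta=1\text{ and }L\le1/K.
\end{aligned}$$

The proof is in Appendix A. The closed loop may have non-unique solutions when $\hat\pi$ is not Lipschitz, and the claim covers all of them.

A proportional law therefore survives when $\varrho<1$. This includes every model without positive Lyapunov exponents, such as harmonic oscillators with their frequencies as parameters.

### E. The converse result

Let $\mathcal H_\varepsilon$ be the set of pairs $(r,\theta)$, with $\theta$ constant, whose prediction error is at most $\varepsilon$ on $\mathbb R$.

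**A3)** *Each element of $\mathcal H_1$ defines a scenario, whose equations at time $t$ depend only on $r|_{(-\infty,t]}$. There are $b>0$ and a smooth function $\xi$ of the plant state such that, along all trajectories,*
$$|\dot\xi-f(\eta^\star,\xi)|\le b|e|.$$

**A4)** *Each slice of $W$ is Lyapunov stable for the corresponding model $\dot\eta=\Phi(\eta,\theta)$.*

Assumption A3 says that the expanding dynamics can be influenced only through the error, as in (5). Assumption A4 holds for attractors and for compact energy sublevel sets of conservative models.

A *causal regulator* is any deterministic rule that selects $u(t)$ from $\theta$ and from the values of $r$ and $x$ up to time $t$. It may be time-varying, discontinuous or infinite-dimensional, and it may depend on $\varepsilon$. Fix the initial state, and define
$$\mathcal E(\varepsilon):=\inf\ \limsup_{t\to\infty}\ \sup_{\mathcal H_\varepsilon}|e(t)|,\qquad \mathcal E^\circ(\varepsilon):=\inf\ \sup_{\mathcal H_\varepsilon}\ \limsup_{t\to\infty}|e(t)|.$$
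The infima run over the causal regulators for which each maximal solution is complete and has bounded $x$. The suprema include all solutions. Thus $\mathcal E$ is the best uniform ultimate bound, and $\mathcal E^\circ\le\mathcal E$ is the best bound valid signal by signal.

Let $\mathcal B$ be the Fréchet space of smooth maps $\nu:\mathbb R^{dm}\to\mathbb R^n$ that are bounded with all their derivatives.

**Theorem 2.** *Assume A4, and let $f_0$ have the properties required of $f$ in A1. There is a residual set of $\nu\in\mathcal B$ for which the following holds. Every plant satisfying A3 with $f(\eta,\xi)=f_0(\eta,\xi)+\nu(\eta)$ has*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\beta}\mathcal E(\varepsilon)=\infty\qquad\text{for all }\beta\in(\alpha,1],$$
*where $\alpha$ is given by (8) for this $f$. If the slices of $W$ are chain transitive, the same holds for $\mathcal E^\circ$.*

The proof is in Appendix B. Chain transitivity means that any two points of a slice can be joined by finitely many orbit segments in the slice, each lasting at least one time unit, with arbitrarily small jumps.

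A causal regulator has access to $w^\star$ and may use it in (9) in place of $(\eta,\theta)$. Under A1 and A2, the proof of Theorem 1 then gives $\mathcal E(\varepsilon)=O(\varepsilon^\beta)$ for admissible $\beta$. Hence, under A1–A4 and for generic $\nu$,
$$\sup\{\beta\in(0,1]:\ \mathcal E(\varepsilon)=O(\varepsilon^\beta)\}=\alpha.\tag{10}$$
In particular, when $\varrho>1$ a uniform proportional law is generically unattainable, whatever the identifier, the gains and the dimension of the regulator.

## III. Error Feedback of Uncertain Plants

We now specialise to
$$\dot x=Ax+Bu+\Delta_1(t,x,u),\qquad e=Cx+\Delta_2(t,x,u).\tag{11}$$
The matrix $A$ is Hurwitz, and $P(s):=C(sI-A)^{-1}B$ is square and nonsingular on the imaginary axis. We take $d$ at least as large as the degree of the polynomial part of $P^{-1}$.

The unknown map $\Delta=(\Delta_1,\Delta_2)$ is piecewise continuous in $t$, is $L$-Lipschitz in $(x,u)$, and satisfies $|\Delta(t,0,0)|\le\bar\Delta$. The constant $\bar\Delta>\max_W|\eta_1|$ is fixed and arbitrary, so references and disturbances need not be small.

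We consider those $\Delta$ for which (11) has a zero-error trajectory $(x^\star,u^\star)$ bounded on $\mathbb R$. The signal to be modelled is
$$r:=Cp^\star,\qquad \dot p^\star=Ap^\star+Bu^\star,\quad p^\star\text{ bounded}.$$
In a pure tracking problem, $r$ is the reference. As in internal model control [18], we append the filter $\dot p=Ap+Bu$ and set $y_r:=Cp-e$.

**Proposition 1.** *Suppose that the signals $r$ are $C^d$ and uniformly bounded with their first $d$ derivatives. For small $L$, A1 and A2 hold, with the constant $L$ of A2 replaced by a fixed multiple of $L$. The system (4) is linear, and the eigenvalues of its expanding part are the right-half-plane zeros of $P$.*

*Proof.* Since $P^{-1}$ has no imaginary poles, $u^\star=P^{-1}r$ in the sense of tempered distributions. Split $P^{-1}$ into its polynomial, antistable and stable parts. Minimal realisations of the last two, in coordinates adapted to quadratic Lyapunov functions, give A1.

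Denote deviations from the steady state by a tilde, so that $|\tilde\Delta|\le L(|\tilde x|+|\tilde u|)$. For small $L$, the system $\dot{\tilde x}=A\tilde x+B\tilde u+\tilde\Delta_1$ is input-to-state stable with linear gain from $\tilde u$, and $x^\star$ is uniformly bounded. As $e=C\tilde x+\tilde\Delta_2$, the first inequality of A2 holds. The second follows from
$$y_r-r=C(\tilde p-\tilde x)-\tilde\Delta_2,\qquad \tfrac{d}{dt}(\tilde p-\tilde x)=A(\tilde p-\tilde x)-\tilde\Delta_1.\qquad\blacksquare$$

Take a single model and suppose that $P$ has a right-half-plane zero. Let $z$ be one with least real part $\sigma>0$, and let $l\neq0$ be a row vector with $lP(z)=0$. Put $\lambda:=\sup_\mu\lambda(\mu)$, so that $\varrho=\lambda/\sigma$.

Define $\mathcal E(\varepsilon,L)$ like $\mathcal E(\varepsilon)$, with $x(0)=0$. The infimum now runs over causal error-feedback regulators, and the supremum over all the above $\Delta$ with $r\in\mathcal H_\varepsilon$.

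When $\lambda>\sigma$, call $(z,l)$ *nondegenerate* if there are two orbits $w,w'$ in $W$, with first components $r,r'$, such that
$$\limsup_{t\to\infty}\frac1t\log|w(-t)-w'(-t)|\le-\lambda\tag{12}$$
and
$$l\,\mathcal M(z)\ne0,\qquad \mathcal M(z):=\int_{-\infty}^{\infty}e^{-zt}\big(r(t)-r'(t)\big)\,dt.\tag{13}$$

**Theorem 3.** *In the setting of this section, the following hold.*

1. *If $\lambda<\sigma$, there are $c,K>0$ such that $c\varepsilon\le\mathcal E(\varepsilon,L)\le K\varepsilon$ for all small $\varepsilon$ and $L$.*
2. *If $\lambda>\sigma$ and $(z,l)$ is nondegenerate, then*
$$\mathcal E(\varepsilon,L)=\Big(\varepsilon^{\sigma/\lambda}+L^{\sigma/(\lambda-\sigma)}\Big)^{1+o(1)}\qquad\text{as }(\varepsilon,L)\to0.$$

*The upper bounds are achieved by (9). The lower bounds persist if the regulator also measures $x$ and knows the past of $\Delta$.*

The proof is in Appendix C.

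Under A4, degeneracy is exceptional. The supremum defining $\lambda$ is attained, since $\lambda(\cdot)$ is affine and upper semicontinuous on the invariant measures. Lemma 4 then provides distinct orbits satisfying (12). Their transform $\mathcal M$ is analytic in the strip $0<\operatorname{Re}z<\lambda$, and it is not identically zero by uniqueness of the Fourier transform. Hence (13) fails only on a null set of pairs $(z,l)$. For a scalar error, it fails only for a discrete set of $z$ in the strip.

## IV. Example: Tracking a Duffing Signal

Consider the model $\ddot r=\lambda^2r-r^3$, with $\lambda>0$, and the set
$$W=\Big\{\eta:\ \tfrac12\eta_2^2-\tfrac{\lambda^2}2\eta_1^2+\tfrac14\eta_1^4\le1\Big\}.$$
We modify $\psi$ far from $W$ to make it globally Lipschitz. Conservation of energy gives A4. The set $W$ is connected and has dense periodic orbits, so it is chain transitive. The ergodic measures are carried by equilibria and periodic orbits. Only the saddle at the origin has a positive exponent, and this equals $\lambda$.

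Let $P(s)=(z-s)/(s+1)^2$ with $0<z<\lambda$. The saddle $r'=0$ and the homoclinic orbit $r(t)=\sqrt2\lambda/\cosh(\lambda t)$ satisfy (12), and
$$\mathcal M(z)=\frac{\sqrt2\,\pi}{\cos(\pi z/(2\lambda))}\neq0.$$
Thus no such zero is degenerate. For $\lambda=4z$, Theorem 3 gives
$$\mathcal E(\varepsilon,L)=(\varepsilon^{1/4}+L^{1/3})^{1+o(1)}.$$
Asymptotically, each digit of regulation accuracy costs four digits of prediction accuracy. If $W$ is replaced by a closed annulus of periodic orbits, then $\varrho=0$, and the same plant and model obey the proportional law.

For the nonlinear plant (5) with scalar $\xi$ and the original $W$, let $\xi_0$ solve $f(0,\xi_0)=0$. Formula (8) reduces to $\alpha=\min\{1,\partial_\xi f(0,\xi_0)/\lambda\}$. Only the expansion rate of the zero dynamics over the saddle enters the exponent.

## V. Conclusions

For the plants considered here, the optimal regulation error is generically governed by a power of the prediction error. The exponent compares the instability of the model with that of the zero dynamics, on the same invariant measure. Models should therefore be compared by their Lyapunov exponents as well as by their fit.

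The positive result assumes a preliminary stabiliser and triangular zero dynamics. The nonlinear converse identifies the optimal exponent in the sense of (10), whereas a law valid at all small scales is proved only for (11). The lower bound in $L$ uses time-varying perturbations and the uniform criterion. We have not determined the size of the $o(1)$ corrections.

## Appendix A: Proof of Theorem 1

In the appendices, $c$ and $K$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $\eta$ be continuous and bounded on $[t_0,\infty)$. Then $\dot\xi=f(\eta,\xi)$ has a unique bounded solution $\xi^\eta$, and $|\xi^\eta|\le\sup|f(\eta,0)|/\sigma_0$. Every bounded, locally absolutely continuous $\xi$ satisfies*
$$|\xi(t)-\xi^\eta(t)|\le\int_t^\infty e^{-\sigma_0(\tau-t)}\,\big|\dot\xi(\tau)-f(\eta(\tau),\xi(\tau))\big|\,d\tau.\tag{14}$$

*Proof.* In reversed time the equation contracts at rate $\sigma_0$ and leaves the ball of the stated radius invariant. Hence the solutions with $\xi(T)=0$ converge, as $T\to\infty$, to a solution in that ball. The function $D=|\xi-\xi^\eta|$ obeys $\dot D\ge\sigma_0D-|\dot\xi-f(\eta,\xi)|$ almost everywhere. Integrating and using the boundedness of $D$ gives (14), which also implies uniqueness. $\blacksquare$

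By (14) and dominated convergence, $\pi$ is continuous, and hence so is $\Psi_t(w)$.

We use the following theorem of Schreiber [19]. Let $H_t(w)$ be continuous and subadditive over a flow on a compact metric space, that is, $H_{t+\tau}\le H_t+H_\tau\circ\varphi_t$. Then
$$\lim_{t\to\infty}\frac1t\max H_t=\sup_{\mu\text{ ergodic}}\ \lim_{t\to\infty}\frac1t\int H_t\,d\mu.$$

**Lemma 2.** *For each admissible $\beta$ there is $K$ with the following property. Let $w=(\eta,\theta)$ be a $C^1$ curve with $|\dot w-s(w)|+\operatorname{dist}(w,W)\le\varepsilon\le2$ on $[0,\infty)$. Then, for all $\bar w\in W$,*
$$|\xi^\eta(0)-\pi(\bar w)|\le K\big(\varepsilon+|w(0)-\bar w|\big)^\beta.$$
*In particular, $\pi$ is $\beta$-Hölder on $W$.*

*Proof.* The function $H_t=\log|\Psi_t^{-1}|+\beta\log\max\{1,|D\varphi_t|\}$ is subadditive. Its growth rate under an ergodic $\mu$ is
$$-\sigma(\mu)+\beta\max\{0,\lambda(\mu)\}\le-\sigma_0\big(1-\beta\max\{0,\varrho\}\big)<0.$$
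By Schreiber's theorem we can fix $T$ with $\max_WH_T\le-\log12$. Put $\bar w_k=\varphi_{kT}(\bar w)$ and
$$a_k=|\Psi_T(\bar w_k)^{-1}|,\qquad m_k=\max\{1,|D\varphi_T(\bar w_k)|\},$$
$$d_k=|w(kT)-\bar w_k|,\qquad E_k=|\xi^\eta(kT)-\pi(\bar w_k)|.$$
Then $2a_k(3m_k)^\beta\le1/2$. By Lemma 1, the $E_k$ are bounded by a constant $\bar E$.

We claim that there are $\delta\in(0,1)$ and $K_1\ge1$, independent of $w$, $\bar w$ and $k$, such that $d_k,\varepsilon\le\delta$ implies
$$d_{k+1}\le2m_kd_k+K_1\varepsilon,\qquad E_k\le2a_kE_{k+1}+K_1(d_k+\varepsilon).\tag{15}$$
The first inequality follows from Gronwall's lemma and the uniform continuity of $D\varphi_T$ near $W$.

For the second, let $R$ be the solution map, from time $(k+1)T$ back to time $kT$, of the $\xi$-equation driven by the orbit of $\bar w$. Gronwall's lemma gives
$$\big|\xi^\eta(kT)-R\big(\xi^\eta((k+1)T)\big)\big|\le K_1(d_k+\varepsilon).$$
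The map $R$ sends $\pi(\bar w_{k+1})$ to $\pi(\bar w_k)$, and its derivative there has norm $a_k$. Its second derivative is uniformly bounded, and $a_k$ is bounded away from zero. So (15) holds once $E_{k+1}$ is small enough. This is ensured by taking $\delta$ small, because (14) gives
$$E_{k+1}\le K\int_0^\infty e^{-\sigma_0\tau}\min\{1,\delta e^{K\tau}\}\,d\tau,$$
which tends to zero with $\delta$.

Now let $D_0=d_0+K_1\varepsilon$ and $D_{k+1}=3m_kD_k$. The lemma is trivial if $D_0=0$ or $D_0>\delta$. Otherwise, let $N$ be the first index with $D_N>\delta$. By induction, (15) gives $d_k,\varepsilon\le D_k\le\delta$ for $k<N$. For these $k$ we also have $D_k\le D_k^\beta$, so
$$\frac{E_k}{D_k^\beta}\le2a_k(3m_k)^\beta\frac{E_{k+1}}{D_{k+1}^\beta}+2K_1\le\frac12\,\frac{E_{k+1}}{D_{k+1}^\beta}+2K_1.$$
Since $E_N/D_N^\beta\le\bar E\delta^{-\beta}$, we obtain $E_0\le(4K_1+\bar E\delta^{-\beta})D_0^\beta$. $\blacksquare$

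*Proof of the theorem.* The input is saturated. Hence A2, Requirement 1 and the contraction of $f_s$ bound, in this order, all the closed-loop states.

Put $U=\|u-u^\star\|$, $\varepsilon=\|\varepsilon^\star\|$ and $w=(\eta,\theta)$. By A2 and Requirement 1,
$$\|w-w^\star\|+\|\psi(w)-r^{(d)}\|\le K(\varepsilon+LU).$$

Fix $\varepsilon'\in(\varepsilon,2]$. For all large $t$, uniformly in the family, $\varepsilon^\star\le\varepsilon'$ on $[t,\infty)$. Let $\bar w\in W$ be nearest to $w^\star(t)$. Lemma 2 and the Hölder property of $\hat\pi$ give
$$|\xi^\star(t)-\pi(\bar w)|\le K\varepsilon'^\beta,\qquad |\hat\xi(t)-\pi(\bar w)|\le K\big(|w(t)-w^\star(t)|+\varepsilon'\big)^\beta.$$
Letting $\varepsilon'\downarrow\varepsilon$, we get $\|\hat\xi-\xi^\star\|\le K(\varepsilon+LU)^\beta$.

The quantity $\varepsilon+LU$ is bounded by a constant, so it is at most $K(\varepsilon+LU)^\beta$. By contraction, $\|\hat\zeta-\zeta^\star\|$ obeys the same bound. As $\gamma$ and $\operatorname{sat}$ are Lipschitz,
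$$U\le K(\varepsilon+LU)^\beta.$$
If $\beta=1$ and $KL\le1/2$, then $U\le2K\varepsilon$. If $\beta<1$, then either $U\le K(2\varepsilon)^\beta$ or $U^{1-\beta}\le K(2L)^\beta$. The claim follows from $\|e\|\le aU$. $\blacksquare$

## Appendix B: Proof of Theorem 2

We first show that a good regulator forces $\pi$ to be regular. We then show that $\pi$ is generically no more regular than Lemma 2 predicts. The first part uses the two-point indistinguishability argument of worst-case estimation.

**Lemma 3.** *Assume A3. There is $K$ such that, for small $\varepsilon$:*

1. *if two elements of $\mathcal H_\varepsilon$, with jets $\eta$ and $\eta''$, coincide on $(-\infty,0]$, then $|\xi^\eta(0)-\xi^{\eta''}(0)|\le K\mathcal E(\varepsilon)$;*
2. *if $w,w'$ lie in the same slice and $|w-w'|\le\varepsilon/K$, then $|\pi(w)-\pi(w')|\le K(\mathcal E(\varepsilon)+\varepsilon)$;*
3. *if that slice is chain transitive, item 2 holds with $\mathcal E^\circ$.*

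*Proof.* 1) Delay both signals by an arbitrary time $t_0$. By causality they admit a common closed-loop trajectory up to $t_0$. Hence, for one of them, $\xi(t_0)$ is at distance at least $\frac12|\xi^\eta(0)-\xi^{\eta''}(0)|$ from its steady-state value. By (14) and A3, this distance is at most $(b/\sigma_0)\sup_{t\ge t_0}|e(t)|$. Now let $t_0\to\infty$.

2) Let $r,r'$ be the signals generated by the model from $w,w'$. Take a smooth $\chi$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, and set
$$r''=r+\chi\,(r'-r).\tag{16}$$
On $[0,1]$, the function $r'-r$ and its first $d$ derivatives are $O(|w-w'|)$. Hence $(r'',\theta)\in\mathcal H_\varepsilon$ if $K$ is large. By (14), $|\xi^{\eta''}(0)-\pi(w')|\le K\varepsilon$. Apply item 1 to $r$ and $r''$.

3) Fix a regulator and let $D=|\xi^\eta(0)-\xi^{\eta''}(0)|$. We build one signal, together with a closed-loop solution, in stages, starting from any orbit in the slice.

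At stage $k$, follow a chain with jumps at most $\varepsilon/K$ that ends at $\varphi_{-1}(w)$, smoothing each jump as in (16). The signal then reaches $w$ at some time $t_k$, and $\xi(t_k)$ is already determined. Continue with the translate of $r$ or of $r''$, whichever has its steady-state value farther from $\xi(t_k)$. Follow it for $k+1$ time units, and then start the next stage.

The resulting signal belongs to $\mathcal H_\varepsilon$. By (14), the later stages change its steady-state value at $t_k$ by $O(e^{-\sigma_0k})$. Thus $\limsup|e|\ge\sigma_0D/(2b)$, and we conclude as in item 2. $\blacksquare$

We need the strong unstable manifold theorem [20, Sec. 6], in the following form. Let $\mu$ be an ergodic measure of a smooth flow on a compact manifold, with largest exponent $\lambda>0$. For $\mu$-almost every $w(0)$, the points $w'(0)$ satisfying (12) form an immersed $C^1$ manifold, tangent at $w(0)$ to the Oseledets space of $\lambda$. The theorem applies here after cutting off $s$ far from $W$.

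**Lemma 4.** *Assume A4, and let $\mu$ be ergodic with $\lambda:=\lambda(\mu)>0$. For $\mu$-almost every $w(0)$ there is an orbit $w'$ in the same slice that satisfies (12) and*
$$|w'(0)-w(t)|\ge c(1+|t|)^{-2}\qquad\text{for all }t\in\mathbb R.\tag{17}$$

*Proof.* Take a regular $C^1$ arc through $w(0)$ in its strong unstable manifold. Each point of the arc has the same $\theta$ as $w(0)$, and its backward orbit approaches the slice. By Lyapunov stability, the point lies in the slice.

If $w(0)$ is an equilibrium, any other point of the arc satisfies (17). Otherwise, note that $D\varphi_t\,s(w(0))=s(w(t))$ is bounded, so the arc is not tangent to $s(w(0))$. In a small open flow box around $w(0)$ there is therefore a smooth Lipschitz first integral $I$ with nonzero derivative along the arc.

Number the visits of $w(\cdot)$ to the box by integers $j$ in time order, with $j=0$ at time $0$. Let $I_j$ be the value of $I$ during visit $j$. Each visit lasts a fixed time, so a visit at time $t$ has $|j|\le K(1+|t|)$.

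By the Borel–Cantelli lemma, almost every real number $y$ satisfies $\inf_j(1+|j|)^2|y-I_j|>0$. Choose $w'(0)$ on the arc and inside the box, with $I(w'(0))$ equal to such a $y$. Then (17) holds during the visits. At all other times the distance is bounded below. $\blacksquare$

*Proof of the theorem.* Write $\pi_\nu$ and $\varrho_\nu$ for the objects associated with $f_0+\nu$. For rational $\beta\in(0,1)$ and $N\in\mathbb N$, let $\mathcal C_{\beta,N}$ be the set of $\nu$ such that
$$|\pi_\nu(w)-\pi_\nu(w')|\le N|w-w'|^\beta$$
whenever $w,w'$ lie in the same slice. By (14), $|\pi_\nu-\pi_{\nu'}|\le\sup|\nu-\nu'|/\sigma_0$. So $\mathcal C_{\beta,N}$ is closed, and its boundary is nowhere dense. We prove the following.

**Claim.** *If $\beta\varrho_\nu>1$, then $\nu$ is not an interior point of $\mathcal C_{\beta,N}$.*

The theorem then holds on the complement of the countably many boundaries. Indeed, if its conclusion fails at $\nu$, Lemma 3 places $\nu$ in some $\mathcal C_{\beta,N}$ with $\beta\varrho_\nu>1$. By the claim, $\nu$ lies on the boundary of that set.

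To prove the claim, put $f=f_0+\nu$. Choose an ergodic $\mu$ whose exponents $\lambda,\sigma$ satisfy $\beta\lambda>\sigma$, and fix $\delta>0$ with $3\delta<\beta\lambda-\sigma$. Take $w,w'$ from Lemma 4, with $w(0)$ also typical for Oseledets' theorem applied to (7). Let $\Psi(t,\tau)$ and $\Psi'(t,\tau)$ be the transition matrices of (7) along $w$ and $w'$. For $t\le\tau$, both have norm at most $e^{-\sigma_0(\tau-t)}$.

*Step 1: the expansion rate along $w'$.* By Oseledets' theorem [21], equation (7) along $w$ has a fundamental matrix $V(t)$ whose columns have exact exponents $\sigma=\sigma_1\le\dots\le\sigma_n$ as $t\to-\infty$, and whose determinant has exponent $\sum\sigma_i$. With $\Sigma=\operatorname{diag}(\sigma_i)$, the matrix $S(t)=V(t)e^{-\Sigma t}$ and its inverse therefore grow subexponentially.

By (12) and Lemma 2, the coefficients of (7) along $w$ and $w'$ differ by an exponentially small amount as $t\to-\infty$. The substitution $v=S(t)y$ thus turns the equation along $w'$ into $\dot y=(\Sigma+Q(t))y$, with $Q$ integrable on $(-\infty,0]$.

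Levinson's theorem [22] states that such a system has solutions $e^{\sigma_it}(\mathbf e_i+o(1))$, where $\mathbf e_i$ are the coordinate vectors. Taking $i=1$ gives
$$|\Psi'(-T,0)|\ge e^{-\sigma T-o(T)}\qquad\text{as }T\to\infty.\tag{18}$$

*Step 2: a perturbation that distinguishes the two orbits.* For large $T$, put $\rho=T^{-5}$ and let $B_T$ be the ball of radius $\rho$ centred at $\eta'(0)$. Rescale a fixed smooth bump to obtain $p_T:\mathbb R^{dm}\to[0,1]$, supported in $B_T$ and equal to $1$ on the concentric ball of radius $\rho/2$. Each derivative of $p_T$ is bounded by a power of $T$. By (17),
$$p_T(\eta(t))=0\qquad\text{for }|t|\le T^2.\tag{19}$$

By (12) and (17), $|w'(0)-w'(-t)|\ge c(1+t)^{-2}$ for all large $t$. So $w'$ is neither constant nor periodic, and each of its compact pieces is an embedded arc. Consequently, for fixed $t_1>0$ and $T\to\infty$, the times $t\in[-T,t_1]$ with $\eta'(t)\in B_T$ satisfy $|t|=O(\rho)$.

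Moreover, the coordinate along $s(w'(0))$ increases at a rate bounded below near $w'(0)$. Hence $\eta'$ spends at most a time $K\rho$ in $B_T$ during any unit interval. It follows that
$$J_T:=\int_{-T}^\infty\Psi'(0,t)\,p_T(\eta'(t))\,dt=j_T\big(I_n+O(\rho)\big)+R_T,$$
where $j_T\ge c\rho$ is a scalar, $R_T$ is the contribution of $t>t_1$, and $|R_T|\le K\rho e^{-\sigma_0t_1}$. These constants $c,K$ do not depend on $t_1$. Fixing $t_1$ large gives $|J_T^{-1}|\le KT^5$ for large $T$.

By (18), there is therefore a unit vector $v_T$ with
$$|\Psi'(-T,0)J_Tv_T|\ge e^{-\sigma T-o(T)}.\tag{20}$$

*Step 3: the effect on $\pi$.* For real $\tau$, let $\nu_\tau=\nu+\tau p_Tv_T$ and
$$g(\tau):=\pi_{\nu_\tau}(w'(-T))-\pi_{\nu_\tau}(w(-T)).$$
Along either orbit, the bounded solution of $\dot\xi=f(\eta,\xi)+\tau p_T(\eta)v_T$ depends smoothly on $\tau$, by the implicit function theorem in the space of bounded $C^1$ functions.

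Its $k$-th derivative in $\tau$ is the bounded solution of a linear equation with matrix $\partial_\xi f$. The forcing of that equation is built from $p_Tv_T$, derivatives of $f$ in $\xi$, and lower derivatives of the solution. By induction and Lemma 1, $|g^{(k)}|\le K_k$ with $K_k$ independent of $T$.

For the first derivative, variation of constants gives
$$g'(0)=-\Psi'(-T,0)J_Tv_T+\int_{-T}^\infty\Psi(-T,t)\,p_T(\eta(t))v_T\,dt.$$
The integral is $O(e^{-\sigma_0T^2})$ by (19). Hence (20) yields $|g'(0)|\ge e^{-(\sigma+\delta)T}$ for large $T$.

*Step 4: conclusion.* Let $\tau_T=e^{-\delta T}$. As $T\to\infty$, $\nu_\tau\to\nu$ in $\mathcal B$, uniformly for $|\tau|\le\tau_T$. If $\nu$ were interior to $\mathcal C_{\beta,N}$, then (12) would give, for large $T$,
$$\max_{|\tau|\le\tau_T}|g(\tau)|\le e^{-(\beta\lambda-\delta)T}.$$
Taylor's formula and the equivalence of norms on polynomials of degree less than $k$ give
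$$\tau_T|g'(0)|\le K\Big(\max_{|\tau|\le\tau_T}|g(\tau)|+\tau_T^k\Big),$$
where $K$ depends on $k$ but not on $T$. Thus
$$e^{-(\sigma+2\delta)T}\le K\big(e^{-(\beta\lambda-\delta)T}+e^{-k\delta T}\big).$$
If $k\delta>\sigma+2\delta$, this is false for large $T$. The claim and the theorem follow. $\blacksquare$

## Appendix C: Proof of Theorem 3

The upper bounds follow from Proposition 1 and Theorem 1, with $\beta=1$ in item 1 and $\beta\uparrow\sigma/\lambda$ in item 2.

For the lower bounds, take $\Delta_1=0$ and put $l_x=lC(zI-A)^{-1}$. Then $l_xB=0$ and $l_xA=zl_x-lC$. Whenever $\Delta_2=-r$, the variable $\xi=l_xx\in\mathbb C$ satisfies
$$\dot\xi=z\xi-lr-le.\tag{21}$$
Hence Lemmas 1 and 3 apply with $f=z\xi-lr$, for which
$$\xi^\eta(t)=\int_t^\infty e^{-z(\tau-t)}\,l\,r(\tau)\,d\tau.$$

*Item 1.* Choose a smooth $\mathbb R^m$-valued $\chi$, supported in $(0,1)$, with $\int e^{-zt}l\chi\,dt\ne0$. If $r$ is generated by an orbit in $W$, then $r+c\varepsilon\chi\in\mathcal H_\varepsilon$ for a small fixed $c$. Item 1 of Lemma 3 gives the lower bound.

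*Item 2.* Take the orbits in (12) and (13), and fix $\lambda'\in(\sigma,\lambda)$. As $t\to-\infty$,
$$\xi^\eta(t)-\xi^{\eta'}(t)=e^{zt}\big(l\mathcal M(z)+o(1)\big).$$
So, for all sufficiently negative $t$,
$$|\xi^\eta(t)-\xi^{\eta'}(t)|\ge ce^{\sigma t},\qquad |w(t)-w'(t)|\le e^{\lambda't}.\tag{22}$$
Apply item 2 of Lemma 3 at the time when $e^{\lambda't}=\varepsilon/K$. Since $\sigma/\lambda'<1$, we obtain, for small $\varepsilon$,
$$\mathcal E(\varepsilon,0)\ge c\,\varepsilon^{\sigma/\lambda'}.\tag{23}$$

For the dependence on $L$, let $p^\star$ and $p'^\star$ be the bounded nominal states produced by the inputs $P^{-1}r$ and $P^{-1}r'$. By uniqueness in Lemma 1, $l_xp^\star=\xi^\eta$ and $l_xp'^\star=\xi^{\eta'}$. By (22), the difference $q=p^\star-p'^\star$ satisfies $|q(t)|\ge ce^{\sigma t}$ for sufficiently negative $t$. Define
$$M(t):=-\frac{(r(t)-r'(t))\,q(t)^\top}{|q(t)|^2}\quad\text{for }t\le t_L,\qquad M(t):=0\quad\text{for }t>t_L.$$
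By (22), $|M|\le Ke^{(\lambda'-\sigma)t_L}$. For small $L>0$, choose $t_L$ so that this bound equals $L$. Consider the two perturbations
$$\Delta_2=M(t)\big(x-p^\star(t)\big)-r(t),\qquad \Delta_2'=M(t)\big(x-p'^\star(t)\big)-r'(t).$$
Both are $L$-Lipschitz and respect the bound $\bar\Delta$ for small $L$. Their zero-error trajectories are $p^\star$ and $p'^\star$, with associated signals $r,r'\in\mathcal H_0$.

For $t\le t_L$ and all $x$,
$$\Delta_2-\Delta_2'=-Mq-(r-r')=0.$$
The two plants are thus identical up to time $t_L$. Afterwards each of them obeys (21) with its own signal. Delay both scenarios by an arbitrary time. The argument of item 1 of Lemma 3, together with (22), gives
$$\mathcal E(0,L)\ge ce^{\sigma t_L}\ge c\,L^{\sigma/(\lambda'-\sigma)}.\tag{24}$$

Since $\mathcal E(\varepsilon,L)$ dominates both $\mathcal E(\varepsilon,0)$ and $\mathcal E(0,L)$, letting $\lambda'\uparrow\lambda$ in (23) and (24) proves item 2.

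In every comparison above, the state and the map $\Delta$ agree until the two scenarios separate. The lower bounds therefore remain valid when these are available to the regulator. $\blacksquare$
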